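\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{FedKL Revisited: Proving the Heterogeneity Bound and Convergence by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Federated Reinforcement Learning (FRL), an update that helps one agent may harm agents with different environments. The main theorem behind FedKL, due to Xie and Song, limits this harm: the global policy advantage is at least the local one minus a total variation (TV) penalty proportional to the heterogeneity level. Its original proof uses matrix square roots and three trace inequalities. In this paper, we obtain the theorem from one application of the triangle inequality, with the largest absolute entry of the heterogeneity matrix in place of its Frobenius norm. The same estimate and the Bellman equations then give the FedKL bound on the global return, so no trust region bound has to be imported. The argument leaves half of a penalty term unused. Summing this surplus over the training rounds shows that the policies themselves converge, whereas the original argument treats only their returns and limit points. A tie-breaking convention is needed only when all advantage functions vanish identically.
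\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} Reinforcement Learning (FRL) lets several agents train one policy while keeping their trajectories private. Each agent improves the policy in its own environment, and a server averages the results. When the environments differ, a local improvement need not be a global one, and it is important to know how far an agent may safely move.

For a single environment, this question is answered by policy improvement bounds. Kakade and Langford \cite{kakade} expressed the gap between two returns through the advantage function. Trust Region Policy Optimization (TRPO) \cite{trpo} bounded the error of the resulting surrogate by a maximum divergence between the policies, and Constrained Policy Optimization (CPO) \cite{cpo} replaced the maximum by an average total variation (TV) distance. Kuba \emph{et al.} \cite{kuba} analyzed the limit points of trust region updates with several cooperating agents.

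For heterogeneous environments, QAvg and PAvg \cite{jin} were shown to converge up to an error that depends on the heterogeneity, and an error bound for federated approximate policy iteration appears in \cite{fapi}. FedKL, proposed by Xie and Song \cite{fedkl}, follows the trust region approach. Its main theorem \cite[Theorem 1]{fedkl} compares the global and local policy advantages. From it, the authors derive a bound on the global return \cite[Corollary 2]{fedkl}, monotonic improvement \cite[Theorem 2]{fedkl} and a convergence statement \cite[Theorem 3]{fedkl}. FOVA \cite{fova} later used an inequality of the same form, again with a Frobenius norm, in offline FRL. We compare our proofs with those of \cite{fedkl}, which is the closest work, and refer to \cite{fova} only for its statement.

The proof of the main theorem in \cite{fedkl} writes the advantage gap as a trace and introduces the matrix absolute value $(\mathbf{X}^{T}\mathbf{X})^{1/2}$. It then applies a trace inequality from \cite{baumgartner}, two further Cauchy--Schwarz inequalities, and a comparison of the $\ell_2$ and $\ell_1$ norms. The consequences of the theorem rely in addition on the CPO bound and on four continuity results from \cite{kuba}.

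In this paper, we show that these tools can be avoided. The TV penalty is a weighted $\ell_1$ norm, so it is enough to bound the heterogeneity matrix entry by entry. Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of \cite{fedkl} by one identity and the triangle inequality. The hypotheses are unchanged, and the coefficient is never larger than the original one.
\item With the same estimate, we place a single concave function between all the local objectives and the global improvement. This gives the return bound and monotonic improvement with the original constants.
\item We prove convergence of the whole policy sequence by a telescoping sum, and identify the only case in which it depends on tie-breaking.
\end{itemize}

No cited result is assumed in our proofs, but several ideas are borrowed. From \cite{fedkl} we keep the centering of the advantage function, the expression of the gap through the heterogeneity matrix, the comparison of visitation frequencies, and the use of convexity for aggregation. Lemma \ref{lem:bellman} is a form of the performance difference lemma \cite{kakade}. The stationarity argument follows \cite{kuba,fedkl}, and the telescoping argument is the standard one associated with Caristi's fixed point theorem \cite{caristi}.

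\section{Preliminaries}

\subsection{Federated Reinforcement Learning}
We work in the setting of \cite{fedkl}. There are $N$ agents with weights $q_k>0$ summing to one. They share a finite state set $\mathcal{S}$, a finite action set $\mathcal{A}$ and a discount factor $\gamma\in(0,1)$. Agent $k$ has its own initial distribution $\mu_k$, transition probability $P_k(s'|s,a)$ and expected reward $\mathcal{R}_k(s,a)$. A policy $\pi$ assigns a distribution $\pi(\cdot|s)$ on $\mathcal{A}$ to each state, so the policies form a compact convex set.

For a policy $\pi$, the value function and the unnormalized visitation frequency of agent $k$ are
\begin{align*}
V_k(s)&=\mathbb{E}_{\pi,P_k}\Big[\sum_{t\ge0}\gamma^t\mathcal{R}_k(s_t,a_t)\,\Big|\,s_0=s\Big],\\
\rho_k(s)&=\sum_{t\ge0}\gamma^t\Pr(s_t=s\,|\,\pi,\mu_k,P_k).
\end{align*}
As in \cite{fedkl}, we assume $\rho_k(s)>0$ for all $k$, $s$ and $\pi$. The local return is $\eta_k(\pi)=\sum_s\mu_k(s)V_k(s)$, and the global return is $\eta=\sum_kq_k\eta_k$. The action-value function is
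\begin{equation}
Q_k(s,a)=\mathcal{R}_k(s,a)+\gamma\sum_{s'}P_k(s'|s,a)V_k(s').\label{eq:Q}
\end{equation}
Separating the term $t=0$ in the two series gives
\begin{align}
V_k(s)&=\sum_a\pi(a|s)Q_k(s,a),\label{eq:V}\\
\rho_k(s')&=\mu_k(s')+\gamma\sum_{s,a}\rho_k(s)\pi(a|s)P_k(s'|s,a).\label{eq:flow}
\end{align}
The advantage function is $A_k(s,a)=Q_k(s,a)-V_k(s)$, and we put $\epsilon_k=\|A_k\|_\infty$. All norms are entrywise: $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_1$ is the sum of the absolute entries, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Policy Advantage and TV Distance}
Throughout, $\pi$ is the current policy and $\pi'$ is an arbitrary policy. The symbols $V_k,Q_k,A_k,\rho_k$ refer to $\pi$, while $V_k',Q_k',A_k'$ refer to $\pi'$. The local and global policy advantages are
\[
\mathbb{A}_k=\sum_{s,a}\rho_k(s)\pi'(a|s)A_k(s,a),\qquad
\bar{\mathbb{A}}=\sum_kq_k\mathbb{A}_k.
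\]
The TV distance at a state and its weighted sum are
\[
d(s)=\frac12\sum_a|\pi'(a|s)-\pi(a|s)|,\quad
T_k=\sum_s\rho_k(s)d(s).
\]
In \cite{fedkl}, $T_k$ is written $\mathbb{E}_{s\sim\rho_k}[D_{TV}]$ and $\|d\|_\infty$ is written $D_{TV}^{\max}$.

For a function $F$ on $\mathcal{S}\times\mathcal{A}$, let
\[
\langle F\rangle_k=\sum_{s,a}\rho_k(s)\big[\pi'(a|s)-\pi(a|s)\big]F(s,a).
\]
We will use two facts:
\begin{equation}
\mathbb{A}_k=\langle A_k\rangle_k,\qquad
|\langle F\rangle_k|\le2\|F\|_\infty T_k.\label{eq:key}
\end{equation}
The first holds because $\sum_a\pi(a|s)A_k(s,a)=0$ by (\ref{eq:V}). The second is the triangle inequality.

\section{Bounding the Impact of Data Heterogeneity}
This section recalls how FedKL measures heterogeneity. It then presents the main theorem, followed by the bound on the global return.

\subsection{Level of Heterogeneity}
\begin{defn}[{\cite[Definition 1]{fedkl}}]\label{def:B}
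The heterogeneity level of agent $n$ at $\pi$ is $\|B_n\|_F$, where
\[
B_n(s,a)=\sum_kq_k\frac{\rho_k(s)}{\rho_n(s)}A_k(s,a)-A_n(s,a).
\]
\end{defn}
These are the entries of the matrix called $\mathbf{B}_{\pi,\mu_n,P_n}$ in \cite{fedkl}. With $c_k=4\gamma\epsilon_k/(1-\gamma)^2$, the three penalty coefficients of that paper are
\begin{gather*}
\alpha_n=2\|B_n\|_F,\qquad \beta=\sum_kq_kc_k,\\
\delta_n=\sum_kq_kc_k\|\rho_k-\rho_n\|_1,
\end{gather*}
and its local objective is
\begin{equation}
h_n(\pi';\pi)=\mathbb{A}_n-(\alpha_n+\beta)T_n-\delta_n\|d\|_\infty.\label{eq:h}
\end{equation}

\subsection{From the Local to the Global Objective}
We begin with the main theorem.

\begin{thm}\label{thm:main}
For every agent $n$ and all policies $\pi,\pi'$,
\[
|\bar{\mathbb{A}}-\mathbb{A}_n|\le2\|B_n\|_\infty T_n.
\]
In particular,
\begin{equation}
\bar{\mathbb{A}}\ge\mathbb{A}_n-\alpha_nT_n.\label{eq:main}
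\end{equation}
\end{thm}
Appendix \ref{app:main} contains the proof. When $\pi$ is the global policy and $\pi'$ is the update of agent $n$, (\ref{eq:main}) is exactly \cite[Theorem 1]{fedkl}. The first bound says more: only the worst state-action pair matters, whereas the Frobenius norm accumulates all of them.

\begin{rem}
The best coefficient follows at once. Subtracting a function of $s$ from $B_n$ does not change $\langle B_n\rangle_n$. Centering each row at the midpoint of its range therefore replaces $2\|B_n\|_\infty$ in the proof by
\[
\alpha_n^*=\max_{s,a,b}\big[B_n(s,a)-B_n(s,b)\big]\le\sqrt2\,\|B_n\|_F.
\]
If $\pi$ has full support, moving a little probability from $a$ to $b$ at a maximizing triple $(s,a,b)$ gives $\bar{\mathbb{A}}=\mathbb{A}_n-\alpha_n^*T_n$.
\end{rem}

\begin{rem}
By (\ref{eq:key}), $\mathbb{A}_n\le2\|A_n\|_FT_n$. Hence the right-hand side (RHS) of (\ref{eq:main}) can be positive only if $\|B_n\|_F<\|A_n\|_F$, which is the condition of \cite[Corollary 1]{fedkl}. It is necessary for the bound to certify an improvement, but not for an improvement to occur. For example, with one state, two equally weighted agents and $\mathcal{R}_2=3\mathcal{R}_1$, we have $B_1=A_1$, although $\eta=2\eta_1$.
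\end{rem}

To pass from policy advantages to returns, we express the remaining error in a form to which (\ref{eq:key}) applies again.

\begin{lem}\label{lem:bellman}
For every agent $k$ and all policies $\pi,\pi'$,
\begin{align}
\|Q_k'-Q_k\|_\infty&\le\frac{\gamma\epsilon_k}{1-\gamma},\label{eq:Qbound}\\
\eta_k(\pi')-\eta_k(\pi)&=\mathbb{A}_k+\langle Q_k'-Q_k\rangle_k.\label{eq:pdl}
\end{align}
\end{lem}

Now define a penalty common to all agents,
\[
C=C(\pi';\pi)=\sum_kq_kc_kT_k\ge0.
\]

\begin{cor}\label{cor:return}
For every agent $n$ and all policies $\pi,\pi'$,
\begin{equation}
h_n(\pi';\pi)\le\bar{\mathbb{A}}-C\le\eta(\pi')-\eta(\pi)-\tfrac12C.\label{eq:sandwich}
\end{equation}
\end{cor}
The lemma and the corollary are proved in Appendix \ref{app:return}. Discarding $\frac12C$ gives $\eta(\pi')\ge\eta(\pi)+h_n(\pi';\pi)$, which is \cite[Corollary 2]{fedkl}. Two further features of (\ref{eq:sandwich}) will be useful. Its middle term is concave in $\pi'$ and independent of $n$, which takes care of aggregation. The surplus $\frac12C$ makes every change of policy yield a proportional gain in return, which gives convergence.

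\section{Convergence of Federated Policy Iteration}
We now turn to the tabular procedure \cite[Algorithm 1]{fedkl}. Starting from any $\pi^0$, round $t$ computes
\begin{equation}
\pi_n^{t+1}\in\arg\max_{\pi'}h_n(\pi';\pi^t),\quad
\pi^{t+1}=\sum_nq_n\pi_n^{t+1}.\label{eq:alg}
\end{equation}
The maxima exist because $h_n$ is continuous in $\pi'$. Ties may be broken arbitrarily.

\subsection{Monotonic Improvement}
\begin{thm}\label{thm:mono}
Every sequence generated by (\ref{eq:alg}) satisfies
\begin{align}
\eta(\pi^{t+1})-\eta(\pi^t)\ge{}&\sum_nq_nh_n(\pi_n^{t+1};\pi^t)\nonumber\\
&+\tfrac12C(\pi^{t+1};\pi^t),\label{eq:mono}
\end{align}
and every term on the RHS is nonnegative. In particular, $\eta(\pi^{t+1})\ge\eta(\pi^t)$.
\end{thm}
See Appendix \ref{app:mono} for the proof. The last assertion is \cite[Theorem 2]{fedkl}.

\subsection{Convergence of the Policies}
\begin{defn}
Following \cite{fedkl}, a policy $\hat\pi$ is FedKL-stationary if it maximizes $h_n(\cdot\,;\hat\pi)$ for every $n$. We call the system degenerate if $A_k=0$ for every agent $k$ and every policy.
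\end{defn}

\begin{thm}\label{thm:conv}
Let $(\pi^t)$ be generated by (\ref{eq:alg}).
\begin{enumerate}
\item The returns $\eta(\pi^t)$ converge, and every limit point of $(\pi^t)$ is FedKL-stationary.
\item If the system is not degenerate, then $\sum_t\|\pi^{t+1}-\pi^t\|_1<\infty$, and so $(\pi^t)$ converges.
\end{enumerate}
\end{thm}
Appendix \ref{app:conv} proves both parts. Convergence of $(\pi^t)$ is the assertion of \cite[Theorem 3]{fedkl}, while the argument given there concludes with part 1.

\begin{rem}
In a degenerate system, all policies have the same return by Lemma \ref{lem:bellman}, and every $h_n$ is identically zero. Every sequence of policies is then a valid run of (\ref{eq:alg}), so the exception in part 2 is unavoidable when $|\mathcal{A}|\ge2$. If agents keep $\pi^t$ whenever it is a maximizer, such a run is constant. Under that convention, $(\pi^t)$ converges in every system.
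\end{rem}

\begin{rem}
The exact coefficients are very conservative. By (\ref{eq:key}),
\[
\bar{\mathbb{A}}\le\sum_k2q_k\epsilon_kT_k=\frac{(1-\gamma)^2}{2\gamma}\,C,
\]
and the factor is less than one when $\gamma>2-\sqrt3$. In a nondegenerate system, $C>0$ for all $\pi'\ne\pi$ (Appendix \ref{app:conv}). For such $\gamma$, (\ref{eq:sandwich}) then gives $h_n(\pi';\pi)<0$, so (\ref{eq:alg}) never leaves $\pi^0$. The threshold is exact. With one agent, one state, two actions of rewards $1$ and $0$, and uniform $\pi$, the greedy policy has
\[
h_1=\frac{1}{2(1-\gamma)}\Big(1-\frac{2\gamma}{(1-\gamma)^2}\Big),
\]
which is positive for $\gamma<2-\sqrt3$. None of our proofs uses this observation. It also does not concern the practical FedKL algorithm, which tunes its coefficients adaptively.
\end{rem}

\section{Conclusion}
In this paper, we derived the main theorem of FedKL from the triangle inequality applied to the heterogeneity matrix. Applying the same inequality to the change in the action-value function gave the bound on the global return. Concavity then gave monotonic improvement, and the unused half of the penalty gave convergence of the policies. As in the original analysis, the results on the iteration concern exact tabular updates. Extending them to sampled updates with adaptive coefficients is a natural next step.

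\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Multiply the formula in Definition \ref{def:B} by $\rho_n(s)[\pi'(a|s)-\pi(a|s)]$ and sum over $s$ and $a$. This gives
\[
\langle B_n\rangle_n=\sum_kq_k\langle A_k\rangle_k-\langle A_n\rangle_n=\bar{\mathbb{A}}-\mathbb{A}_n.
\]
By (\ref{eq:key}), $|\langle B_n\rangle_n|\le2\|B_n\|_\infty T_n\le2\|B_n\|_FT_n=\alpha_nT_n$.
\end{proof}

\section{Proof of Lemma \ref{lem:bellman} and Corollary \ref{cor:return}}\label{app:return}
\begin{proof}[Proof of Lemma \ref{lem:bellman}]
Drop the index $k$, and put $u=V'-V$ and $E=Q'-Q$. Equations (\ref{eq:Q}) and (\ref{eq:V}) for the two policies give
\begin{align}
E(s,a)&=\gamma\sum_{s'}P(s'|s,a)u(s'),\label{eq:E}\\
u(s)&=\sum_a\pi'(a|s)\big[A(s,a)+E(s,a)\big].\label{eq:u}
\end{align}
Hence $\|E\|_\infty\le\gamma\|u\|_\infty\le\gamma(\epsilon+\|E\|_\infty)$, which yields (\ref{eq:Qbound}).

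Next, multiply (\ref{eq:u}) by $\rho(s)$ and sum over $s$:
\[
\sum_s\rho(s)u(s)=\mathbb{A}+\langle E\rangle+\sum_{s,a}\rho(s)\pi(a|s)E(s,a).
\]
By (\ref{eq:E}) and (\ref{eq:flow}), the last sum equals $\sum_s[\rho(s)-\mu(s)]u(s)$. Thus $\sum_s\mu(s)u(s)=\mathbb{A}+\langle E\rangle$, which is (\ref{eq:pdl}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:return}]
Since $T_k\le T_n+\|\rho_k-\rho_n\|_1\|d\|_\infty$, we have $C\le\beta T_n+\delta_n\|d\|_\infty$. Together with (\ref{eq:main}), this is the left inequality in (\ref{eq:sandwich}).

By Lemma \ref{lem:bellman} and (\ref{eq:key}),
\[
\eta_k(\pi')-\eta_k(\pi)\ge\mathbb{A}_k-\frac{2\gamma\epsilon_k}{1-\gamma}T_k\ge\mathbb{A}_k-\tfrac12c_kT_k.
\]
Averaging with the weights $q_k$ gives $\eta(\pi')-\eta(\pi)\ge\bar{\mathbb{A}}-\frac12C$, which is the right inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:mono}}\label{app:mono}
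\begin{proof}
Take $\pi=\pi^t$ and write $H(\pi')=\bar{\mathbb{A}}-C$. This function is concave, because $\bar{\mathbb{A}}$ is linear in $\pi'$ and $C$ is a nonnegative combination of the terms $|\pi'(a|s)-\pi(a|s)|$. By (\ref{eq:sandwich}) and concavity,
\begin{align*}
\sum_nq_nh_n(\pi_n^{t+1};\pi^t)&\le\sum_nq_nH(\pi_n^{t+1})\le H(\pi^{t+1})\\
&\le\eta(\pi^{t+1})-\eta(\pi^t)-\tfrac12C(\pi^{t+1};\pi^t).
\end{align*}
Finally, $C\ge0$ and $h_n(\pi_n^{t+1};\pi^t)\ge h_n(\pi^t;\pi^t)=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
\begin{proof}
The series defining $V_k$ and $\rho_k$ converge uniformly in $\pi$, and their terms are polynomials in $\pi$. Hence $V_k$, $\rho_k$, $\eta$, $A_k$ and $c_k$ are continuous in $\pi$. Since $\rho_n>0$, so are $B_n$ and $h_n(\pi';\pi)$.

1) The sequence $\eta(\pi^t)$ is bounded, and it is nondecreasing by Theorem \ref{thm:mono}, so it converges. For any $n$ and $\pi'$, (\ref{eq:alg}) and (\ref{eq:mono}) give
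\[
q_nh_n(\pi';\pi^t)\le\eta(\pi^{t+1})-\eta(\pi^t)\to0.
\]
Along a subsequence converging to $\hat\pi$, this yields $h_n(\pi';\hat\pi)\le0=h_n(\hat\pi;\hat\pi)$.

2) Suppose that all $\epsilon_k$ vanish at some policy $\pi$. Then (\ref{eq:Qbound}) gives $Q_k'(s,a)=Q_k(s,a)=V_k(s)$ for every $\pi'$ and $k$. This does not depend on $a$, so $A_k'=0$ and the system is degenerate.

In a nondegenerate system, the weight
\[
w_\pi(s)=\sum_kq_kc_k\rho_k(s)
\]
is therefore positive for all $\pi$ and $s$. By continuity and compactness, it has a minimum $\kappa>0$. Thus
\[
C(\pi';\pi)=\sum_sw_\pi(s)d(s)\ge\frac{\kappa}{2}\|\pi'-\pi\|_1.
\]
Summing (\ref{eq:mono}) over $t$ now gives
\[
\sum_{t\ge0}\|\pi^{t+1}-\pi^t\|_1\le\frac4\kappa\Big(\max_\pi\eta(\pi)-\eta(\pi^0)\Big)<\infty.
\]
So $(\pi^t)$ is a Cauchy sequence in the compact set of policies, and it converges.
\end{proof}

\end{document}
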